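\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lst}{\le_{\rm st}}
\numberwithin{equation}{section}

\title{How many observations can a prior cost?\\ Exact worst-case prior sample sizes under all monotone losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reimherr, Meng and Nicolae measure a prior by the number of observations that it adds to, or removes from, a sample. This number depends on the sample size, on the unknown parameter and on a chosen loss. We ask how negative it can be when all three are free to vary, the loss being any increasing function of the distance from the truth. For a scalar normal mean with unit variance we answer the question for every prior: a prior with density $e^g$ can cost exactly $\frac12\sup(3g''+g'^2)$ observations. Among all priors with a given cost, the Laplace prior is the most valuable when its centre is correct, for every loss and every sample size. In dimension $d$, a prior $\pi$ costs at most $\frac{3}{2d}\sup\Delta\pi/\pi$ observations, and this is the exact worst case over mixtures of shifted and reflected copies of $\pi$. In particular, under every superharmonic prior a posterior draw is stochastically closer to the truth than under the flat prior. This is a Stein phenomenon for all monotone losses at once, which is known to be impossible for point estimators. These results are non-asymptotic, and the guarantees carry over asymptotically to regular parametric models.
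\end{abstract}

\section{Motivation and a First Example}

An analyst who uses an informative prior will be asked what happens if the prior is wrong. A useful answer would take the form ``at worst, it is as if we had lost five observations''. Such an answer could be given before any data are collected, and it could be weighed against the price of five more observations. To convince a sceptic, it has to hold whatever the true parameter is, and whichever loss the sceptic prefers.

Reimherr, Meng and Nicolae (2021), hereafter RMN, supplied the scale for such a statement. They compare the expected posterior loss under the prior, from $k$ observations, with that under a baseline prior, from $k+M(k)$ observations. The value $M(k)$ that makes the two equal is the \emph{prior sample size} (PSS), and it is negative when the prior does harm. The general floor in their framework is $M(k)\ge-k$, the loss of the entire sample. This paper finds the exact worst case.

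\subsection{What Is Known about the Worth of a Prior}

Clarke (1996), Morita et al.\ (2008) and Neuenschwander et al.\ (2020) attach a sample size to a prior without reference to the true parameter, so their measures do not register conflict. Those of RMN, Wiesenfarth and Calderazzo (2020) and Jones et al.\ (2022) do register it, but each is evaluated at one parameter value or data set and under one discrepancy. Das et al.\ (2026) review and compare these proposals. RMN prove their asymptotic formula for squared error and for priors that behave like conjugate ones, and they list other losses and other priors as open problems.

A second literature studies protection against conflict. Heavy-tailed priors are discarded as the conflict grows (Dawid, 1973; O'Hagan and Pericchi, 2012), and the Laplace prior has bounded influence on the posterior mean (Pericchi and Smith, 1992). Efron and Morris (1971) modify Bayes estimators so as to limit their maximum quadratic risk. These results concern either extreme conflict or a particular summary of the posterior.

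A third literature studies priors that never hurt. In three or more dimensions, superharmonic priors improve on the flat prior for estimation under squared error (Stein, 1981) and for prediction under Kullback--Leibler loss (George et al., 2006). Komaki (2006) gives an asymptotic version for general models. Each of these results fixes a loss. For point estimators some restriction is unavoidable: Brown and Hwang (1989) showed that, with identity covariance, no estimator improves on the sample mean under all increasing functions of Euclidean error. We shall see that posterior distributions behave differently.

\subsection{What the Normal Model Suggests}\label{s:normal}

Let $\bar X_k\sim N_d(\theta_0,I/k)$. Write $\phi_v$ for the $N_d(0,vI)$ density and $\Delta$ for the Laplacian, and for a prior $\pi$ put
\[
p_v=\pi*\phi_v,\qquad G_v=\log p_v,\qquad J_v=3\Delta G_v+|\nabla G_v|^2 .
\]
With $v=1/k$, the posterior given $\bar X_k=x$ has mean $x+v\nabla G_v(x)$ and covariance $vI+v^2\nabla^2G_v(x)$. By Stein's (1981) integration by parts, the expected posterior mean squared error (MSE) is
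\begin{equation}\label{e:mse}
U_\pi(k)=\frac{2d}{k}+\frac{\E J_{1/k}(\bar X_k)}{k^2}.
\end{equation}
The flat prior gives $2d/k$. Take $d=1$ and $\pi=e^g$, and let $k\to\infty$ formally. Then $M(k)$ tends to
\begin{equation}\label{e:local}
M_\infty(\theta_0)=-\tfrac12\{3g''(\theta_0)+g'(\theta_0)^2\},
\end{equation}
so that $-M_\infty$ is a deficiency in the sense of Hodges and Lehmann (1970). For the prior $N(\mu,1/m)$, expression (\ref{e:local}) is $m\{3-m(\theta_0-\mu)^2\}/2$. This agrees with the limit of RMN's formula and is unbounded below. For the standard Cauchy prior its minimum is $-25/32$.

This calculation concerns one loss and very large samples. It gives no reason to expect that $25/32$ also bounds the harm when $k=2$, or when the loss is the posterior probability of missing the truth by ten standard errors. We prove that it does. More generally:
\begin{description}
\item[(I)] for a scalar mean, the infimum of (\ref{e:local}) is the worst PSS over all sample sizes, parameter values and losses;
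\item[(II)] for a given worst case, the Laplace prior has the best possible best case;
\item[(III)] in any dimension the worst case is controlled by $\Delta\pi/\pi$, so that superharmonic priors do no harm under any loss;
\item[(IV)] the same guarantees hold asymptotically in regular models, even when the influence of the prior does not vanish.
\end{description}
Section~\ref{s:form} defines the worst case and Section~\ref{s:th} states the results. Section~\ref{s:ex} applies them to common priors, and Section~\ref{s:disc} discusses what they leave open. Proofs are in the appendices.

\section{A Worst-Case Formulation of Prior Sample Size}\label{s:form}

We keep the model of Section~\ref{s:normal} and treat $k>0$ as continuous. A normal model with any known covariance reduces to it by a linear transformation. A \emph{prior} is a nonzero Borel measure $\pi$ on $\R^d$ with $\int e^{-\epsilon|\theta|^2}\pi(d\theta)<\infty$ for every $\epsilon>0$. It may be improper, but all of its posteriors are proper. We also write $\pi$ for its density when there is one. A \emph{loss} is a nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ that has at most polynomial growth and is not constant on $(0,\infty)$.

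\subsection{The Cost of a Prior}

Draw $\bar X_k$ from the model, draw $\theta$ from the resulting posterior, and put $W=\theta-\theta_0$. Probabilities involving $W$ refer to both draws. With $Z\sim N_d(0,I)$, the expected posterior losses under $\pi$ and under the flat baseline are
\[
U_\pi(k)=\E\ell(|W|)\qquad\text{and}\qquad U_b(k)=\E\ell\big(\sqrt{2/k}\,|Z|\big).
\]
The function $U_b$ is continuous and strictly decreasing. Define the PSS by
\[
k+M(k)=\sup\{k'>0:\ U_b(k')\ge U_\pi(k)\},\qquad \sup\emptyset=0 .
\]
This is the solution of RMN's equation $U_b(k+M(k))=U_\pi(k)$ whenever there is one. The \emph{cost} of $\pi$ is
\[
H(\pi)=\sup_{k,\ \theta_0,\ \ell}\ \max\{-M(k),0\}.
\]
We write $H_2(\pi)$ for the same supremum with the loss fixed at $\ell(t)=t^2$, so that $H_2\le H$.

Indicators of half-lines are losses. Hence $H(\pi)\le h$ holds if and only if
\begin{equation}\label{e:st}
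|W|\ \lst\ \sqrt{\frac{2}{k-h}}\ |Z|\qquad\text{for all $k>h$ and all $\theta_0$},
\end{equation}
where $\lst$ is the usual stochastic order. In words, every ball around the truth receives, on average, at least as much posterior mass as it would from the flat prior with $h$ fewer observations.

\subsection{A Measure of Curvature}

For a nonnegative function or measure $f$, let
\[
\kappa(f)=\inf\{\lambda\ge0:\ \Delta f\le\lambda f\ \text{in the sense of distributions}\},\qquad\inf\emptyset=\infty .
\]
If $f$ is smooth and positive, $\kappa(f)$ is the supremum of the positive part of $\Delta f/f$. The condition $\kappa(f)=0$ says that $f$ is superharmonic. The change of variable $\theta\mapsto\sqrt k(\theta-\theta_0)$ divides $\kappa$ and all sample sizes by $k$. In the proofs it lets us take $k=1$ and $\theta_0=0$.

\section{Theoretical Results}\label{s:th}

Our first result settles the scalar case, with no assumption on the prior.

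\begin{theorem}\label{t:one}
Let $d=1$.
\begin{description}
\item[(A)] If $\pi$ has a positive continuous density, then
\begin{equation}\label{e:main}
H(\pi)=H_2(\pi)=\tfrac92\,\kappa(\pi^{1/3}).
\end{equation}
When $\pi=e^g$ with $g$ twice continuously differentiable, this equals $\frac12\sup(3g''+g'^2)$.
\item[(B)] For every other prior, $H(\pi)=H_2(\pi)=\infty$.
\end{description}
\end{theorem}

Thus the PSS depends on the loss, but no loss has a worse worst case than squared error. The proof of the lower bound uses only large $k$, so restricting $k$ to integers changes nothing. The harder half is the upper bound, since it has no room to spare at first order in $h/k$ for any loss. We prove it by identifying the least favourable priors, which are cubes of hyperbolic cosines.

The proof also shows that $\log\pi$ is Lipschitz with constant $\sqrt{2H(\pi)}$. This leads to the solution of a design problem. Suppose that we guess $\theta_0=\mu$ and can tolerate a cost of $h$ observations. Which prior gains most if the guess is right?

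\begin{theorem}\label{t:lap}
Let $d=1$ and $h>0$, and let $\pi_L(\theta)\propto\exp(-\sqrt{2h}\,|\theta-\mu|)$.
\begin{description}
\item[(A)] $H(\pi_L)=h$. If $H(\pi)\le h$ and $\theta_0=\mu$, then the PSS of $\pi$ is at most that of $\pi_L$, for every $k$ and every loss.
\item[(B)] Every proper prior with finite positive variance has $H(\pi)\ge1/\Var_\pi(\theta)$, with equality exactly for Laplace priors.
\end{description}
\end{theorem}

The reciprocal of the prior variance is the classical nominal sample size. By part (B), a prior that advertises $m$ observations can always cost at least $m$.

In higher dimensions formula (\ref{e:main}) does not survive, as Section~\ref{s:hier} shows. A guarantee is instead provided by the curvature of $\pi$ itself.

\begin{theorem}\label{t:multi}
Let $d\ge1$, let $\pi$ be any prior, and put $m=\kappa(\pi)/d$.
\begin{description}
\item[(A)] Let $k>m$ and let $e$ be a unit vector. For every $\theta_0$ and every $\rho\ge0$, conditionally on $|\bar X_k-\theta_0|=\rho$,
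\begin{equation}\label{e:cond}
|W|\ \lst\ \Big|\frac{k}{k-m}\,\rho e+\frac{Z}{\sqrt{k-m}}\Big| .
\end{equation}
Consequently, for every $\theta_0$ and every loss,
\begin{equation}\label{e:bound}
M(k)\ \ge\ -m\,\frac{3k-2m}{2k-m}\ \ge\ -\frac32\,m .
\end{equation}
\item[(B)] Consider all priors that are mixtures of translates of $\pi$ and of its reflection through the origin. Over this class, the suprema of $H$ and of $H_2$ both equal $3m/2$, whether $m$ is finite or not.
\end{description}
\end{theorem}

The middle expression in (\ref{e:bound}) is RMN's formula for a conjugate prior centred at the truth, evaluated at the negative nominal size $-m$. That formula therefore bounds all priors of curvature at most $dm$ under all losses.

When $m=0$, the right side of (\ref{e:cond}) has the conditional law of $|W|$ under the flat prior. Hence
\begin{quote}
\emph{under every superharmonic prior, a posterior draw is stochastically at least as close to the truth as under the flat prior, for every $\theta_0$ and every $k$.}
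\end{quote}
Since (\ref{e:cond}) is conditional, this remains true when the normal likelihood is wrong, provided that $\bar X_k-\theta_0$ is spherically symmetric. For a nonconstant superharmonic prior the gain in MSE is strict at every $\theta_0$, because $J_v=3\Delta p_v/p_v-2|\nabla G_v|^2$. Part (B) supplies a converse: if all the mixtures there are harmless, even for squared error alone, then $\pi$ is superharmonic.

Finally we leave the normal model. Following RMN, we let the prior change with $k$, so that its influence need not vanish.

\begin{assumption}\label{a:reg}
The parameter set $\Theta\subset\R^d$ is compact and convex. The Fisher information $\mathcal I(\theta)$ of one observation is smooth and positive definite on an open set $\mathcal O\supset\Theta$. The true values $\theta_k$ converge to an interior point $\theta_*$ of $\Theta$. As a function of $w=\sqrt k\,\mathcal I(\theta_*)^{1/2}(\theta-\theta_k)$, the log-likelihood ratio $L_k$ of $\theta$ to $\theta_k$ satisfies:
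\begin{description}
\item[(i)] $\sup_{|w|\le R}\big|L_k(w)-w^\top Z_k+|w|^2/2\big|=o_p(1)$ for every $R$, where $Z_k$ converges in law to $N_d(0,I)$;
\item[(ii)] $L_k(w)\le B_k-b|w|^2$ throughout $\Theta$, where $b>0$ is fixed and $B_k=O_p(1)$.
\end{description}
\end{assumption}

For i.i.d.\ data from a minimal exponential family, with $\Theta$ in the interior of the natural parameter space, both conditions follow from Taylor's theorem and the central limit theorem. Let $\pi_J=(\det\mathcal I)^{1/2}$ be the Jeffreys prior and let $\Delta_{\mathcal I}f=\pi_J^{-1}\nabla\cdot(\pi_J\,\mathcal I^{-1}\nabla f)$ be the Laplacian of the Fisher metric. This operator does not depend on the parametrization.

\begin{theorem}\label{t:reg}
Suppose that Assumption~\ref{a:reg} holds. Let the prior on $\Theta$ be $f_k\pi_J$, with $f_k$ positive and twice continuously differentiable on $\mathcal O$. Let $h_k\ge0$ satisfy $h_k/k\to h_*<1$. Suppose that on $\mathcal O$ either
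\[
\text{\rm(a)}\ \ \Delta_{\mathcal I}f_k\le\tfrac{2d}{3}h_kf_k,\qquad\text{or}\qquad
\text{\rm(b)}\ \ d=1\ \text{ and }\ \Delta_{\mathcal I}f_k^{1/3}\le\tfrac29h_kf_k^{1/3}.
\]
Let $W_k$ be the value of $w$ at a posterior draw. Then, for every $r>0$,
\[
\limsup_{k\to\infty}\ \Pr(|W_k|>r)\ \le\ \Pr\Big(\sqrt{2/(1-h_*)}\ |Z|>r\Big).
\]
\end{theorem}

The right side is the usual normal limit for the Jeffreys prior with $k-h_k$ observations. For bounded losses, then, the prior removes at most a fraction $h_*$ of the sample in the limit.

\section{Illustrations}\label{s:ex}

\subsection{Priors for a Scalar Mean}

Let the observations have variance $\sigma^2$ and let the prior have scale $s$. In units of $\sigma^2/s^2$, Theorem~\ref{t:one} gives cost $1/2$ for the Laplace and logistic priors. For Student's $t$ with $\nu$ degrees of freedom, putting $y=\theta^2/\nu$ gives
\[
3g''+g'^2=\frac{\nu+1}{\nu}\cdot\frac{(\nu+4)y-3}{(1+y)^2},\qquad\text{so that}\qquad
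H=\frac{(\nu+1)(\nu+4)^2}{8\nu(\nu+7)} .
\]
For example, a Cauchy prior with scale $2.5\sigma$ never costs more than one eighth of an observation.

Integration by parts shows that the prior mean of (\ref{e:local}) is $\E_\pi(-g'')$, the effective sample size of Neuenschwander et al.\ (2020). Their number is thus the average of a function whose infimum is $-H$. Table~\ref{tab} compares the two in their example. Lighter tails raise the average a little and the cost a great deal.

\begin{table}[ht]
\centering
\begin{tabular}{|l|rrrrrrr|}
\hline
Degrees of freedom & 1 & 2 & 3 & 5 & 10 & 50 & $\infty$\\ \hline
Effective sample size & 50 & 60 & 67 & 75 & 85 & 96 & 100\\
Cost $H$ & 78 & 75 & 82 & 101 & 159 & 652 & $\infty$\\ \hline
\end{tabular}
\caption{Student priors with $\sigma^2/s^2=100$, rounded to whole observations.}\label{tab}
\end{table}

The cost is infinite for horseshoe priors, for priors with atoms and for priors with bounded support. It is also infinite for every finite mixture of normals, including normal versions of the robust mixtures of Schmidli et al.\ (2014), although for these the divergence comes from remote values of $\theta_0$. By contrast, a mixture of Laplace densities with scale $s$, centred at any collection of historical estimates, costs at most $3\sigma^2/(2s^2)$ by Theorem~\ref{t:multi}.

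\subsection{Two Hierarchical Priors}\label{s:hier}

Let $d\ge3$ and $\theta\mid\tau\sim N_d(0,\tau^2I)$. Flat priors on $\tau^2$ and on $\tau$ are both common defaults (Gelman, 2006; Gao and You, 2026). The first gives $\pi=|\theta|^{2-d}$, which is superharmonic and so has cost zero. The second gives $\pi=|\theta|^{1-d}$. Its cube root is superharmonic, yet its cost is infinite.

To see this we use a formula that holds for any prior with a density. Since $\phi_v(x)\phi_v(w-x)=\phi_{2v}(w)\phi_{v/2}(x-w/2)$, the density of $W$ is
\begin{equation}\label{e:dens}
\phi_{2v}(w)\,\pi(\theta_0+w)\,Q_v(\theta_0+w/2),\qquad Q_v=\phi_{v/2}*(1/p_v),\quad v=1/k .
\end{equation}
Take $\pi=|\theta|^{1-d}$ and $|\theta_0|=1$. Jensen's inequality gives $Q_v\ge1/p_{3v/2}$, so the last factor in (\ref{e:dens}) is bounded away from zero for $|w|\le3/2$ and $v\le1$. The average of $\pi(\theta_0+w)$ over $|w|=t$ tends to infinity as $t\downarrow1$, by Fatou's lemma, because $\pi$ is not integrable over a sphere through the origin. Under $\phi_{2v}$, the law of $|w|$ given $|w|>1$ concentrates at $1$ as $v\to0$. Hence the ratio of $\Pr(|W|>1)$ to its baseline value tends to infinity, and $H(\pi)>0$. A change of scale multiplies $H$ by an arbitrary positive factor but leaves $\pi$ unchanged up to a constant. Therefore $H(\pi)=\infty$.

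\section{Discussion}\label{s:disc}

\subsection{Why is there no contradiction with point estimation?}

Brown and Hwang (1989) compare estimators with $\bar X_k$. Our baseline is the whole posterior $N_d(\bar X_k,I/k)$, and a prior can reshape this distribution as well as move it. The two effects must be taken together. The proof of Theorem~\ref{t:multi} does so by bounding the posterior \emph{odds} against a ball around the truth, averaged over the direction of the sampling error.

\subsection{Limitations and Open Problems}

The exact results concern a normal mean with known covariance, and Theorem~\ref{t:reg} has an error of $o(k)$ observations. All the guarantees concern expected posterior loss, and they do not assert frequentist coverage or control of type I error. For $d\ge2$ the loss must depend on the length of the whole error vector, so individual coordinates are not protected. For $d\ge2$ we have also determined the exact cost only over classes of mixtures. A formula for each individual prior, and an analogue of Theorem~\ref{t:lap}, remain open.

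\appendix

\section{Proofs of Theorems~\ref{t:one} and \ref{t:lap}}

We first record two growth bounds, valid in any dimension. Fix $v_0$ and a ball $\{|\theta|\le R\}$ of positive prior mass. For $v\le v_0$ we have $C^{-1}e^{-(|x|+R)^2/(2v)}\le p_v(x)\le Cv^{-d/2}e^{|x|^2/(2v_0)}$, and so
\begin{equation}\label{e:g1}
|G_v(x)|\le C(1+|x|^2)/v .
\end{equation}
By Jensen's inequality, the posterior mean of $|\theta-x|^2/(4v)$ is at most $\log\{2^{d/2}p_{2v}(x)/p_v(x)\}$. The formulae for the posterior mean and covariance then give
\begin{equation}\label{e:g2}
|\nabla G_v(x)|^2+\|\nabla^2G_v(x)\|\le C(1+|x|^2),
\end{equation}
uniformly for $v$ in compact subsets of $(0,\infty)$. This justifies the integration by parts in (\ref{e:mse}).

We need two lemmas, which are proved in Appendix~\ref{s:lem}.

\begin{lemma}\label{l:sturm}
Let $\psi$ be positive and continuous on $\R$, with $\kappa(\psi)\le c^2$ for some $c>0$. For any $x_1<x_2$ there are $\alpha,\beta\ge0$ such that $\psi_0(x)=\alpha e^{cx}+\beta e^{-cx}$ satisfies $\psi_0\le\psi$ on $[x_1,x_2]$ and $\psi_0\ge\psi$ elsewhere. Moreover $\log\psi$ is $c$-Lipschitz.
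\end{lemma}

\begin{lemma}\label{l:cosh}
Let $d=k=1$, $\theta_0=0$ and $\pi(w)=\cosh^3(cw-\delta)$, where $\delta\in\R$, $c>0$ and $h=9c^2/2<1$. Then $|W|\lst\sqrt{2/(1-h)}\,|Z|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:one}]
\emph{Upper bound.} Let $\pi=\psi^3$ be positive and continuous, and let $h>\frac92\kappa(\psi)$. We verify (\ref{e:st}). After rescaling, $k=1$, $\theta_0=0$, $h=9c^2/2<1$ and $\kappa(\psi)\le c^2$. Fix $r>0$ and apply Lemma~\ref{l:sturm} to $[-r,r]$. Replacing $\pi$ by $\psi_0^3$ removes prior mass inside this interval and adds mass outside it. For every data value, this can only increase the posterior probability of $\{|w|>r\}$.

If $\alpha,\beta>0$, then $\psi_0^3$ is proportional to a prior in Lemma~\ref{l:cosh}, which gives the required bound on $\Pr(|W|>r)$. If $\alpha\beta=0$ the same bound follows by continuity in $(\alpha,\beta)$. Hence $H(\pi)\le\frac92\kappa(\pi^{1/3})$.

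\emph{Lower bound.} Let $\pi$ be any prior with $H_2(\pi)<h<\infty$. It suffices to show that $\pi$ has a positive continuous density and that $\kappa(\pi^{1/3})\le2h/9$. Let $k>\max(h,1)$, and put $v=1/k$, $h_v=h/(1-hv)$ and $g_v=\phi_v*G_v$. We have $U_\pi(k)\le2/(k-h)$ at every $\theta_0$. By (\ref{e:mse}), this says that
\begin{equation}\label{e:avg}
3g_v''+\phi_v*(G_v'^{\,2})\le2h_v .
\end{equation}
Jensen's inequality gives $3g_v''+g_v'^{\,2}\le2h_v$, that is,
\begin{equation}\label{e:kap}
\kappa(e^{g_v/3})\le2h_v/9 .
\end{equation}
By Lemma~\ref{l:sturm}, $|g_v'|\le\sqrt{2h_v}$. Now integrate (\ref{e:avg}) over $[-R,R]$ with $R\ge1$. Since $\int_{-R}^R\phi_v(x-y)\,dx\ge1/3$ for $|y|\le R$, we obtain
\[
\frac13\int_{-R}^RG_v'^{\,2}\le4Rh_v+6\sqrt{2h_v}.
\]
The functions $G_v$ are therefore locally equicontinuous as $v\to0$. They are also locally bounded, because $e^{G_v}$ converges vaguely to the nonzero, locally finite measure $\pi$. Along a subsequence, $G_v$ converges locally uniformly to a continuous function $g$, and $\pi$ has density $e^g$. By (\ref{e:g1}) and the Gaussian tail bound, $g_v\to g$ locally uniformly as well. Passing to the limit in (\ref{e:kap}) gives $\kappa(\pi^{1/3})\le2h/9$.

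Finally, for smooth $g$ we have $(e^{g/3})''/e^{g/3}=(3g''+g'^2)/9$. The supremum of this function is nonnegative, because a positive function on $\R$ cannot be strictly concave.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lap}]
Put $a=\sqrt{2h}$. The second derivative of $\psi=e^{-a|\theta-\mu|/3}$ is $a^2\psi/9$ minus a point mass. Hence $H(\pi_L)=a^2/2=h$. If $H(\pi)\le h$, then Theorem~\ref{t:one} and Lemma~\ref{l:sturm} show that $\log\pi$ is $a$-Lipschitz.

For (A), rescale so that $k=1$ and $\theta_0=\mu=0$, and keep the letter $a$ for the rescaled rate. Fix $r>0$ and put
\[
\pi_0(w)=\min\{\pi(-r)e^{a(w+r)},\ \pi(r)e^{a(r-w)}\}.
\]
By the Lipschitz property, $\pi_0\ge\pi$ on $[-r,r]$, $\pi_0\le\pi$ elsewhere, and $\pi_0(w)\propto e^{-a|w-\delta|}$ for some $|\delta|\le r$. So $\Pr(|W|>r)$ is at least as large under $\pi$ as under $\pi_0$.

Let $p=e^{-a|\cdot|}*\phi_1$, which is even and log-concave, and let $N(x)=\int_r^\infty e^{-aw}\phi_1(w-x)\,dw$. Under $\pi_0$,
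\begin{align*}
\Pr(W>r\mid \bar X_1=x)+\Pr(W<-r\mid \bar X_1=-x)
&=\frac{e^{a\delta}N(x)}{p(x-\delta)}+\frac{e^{-a\delta}N(x)}{p(x+\delta)}\\
&\ge\frac{2N(x)}{\sqrt{p(x-\delta)p(x+\delta)}}\ \ge\ \frac{2N(x)}{p(x)} .
\end{align*}
The last expression is the value at $\delta=0$. Integrating against $\phi_1(x)$ shows that $\Pr(|W|>r)$ is smallest under $\pi_L$. Since $r$ is arbitrary, (A) follows.

For (B), we may assume that $h=H(\pi)$ is finite. It is positive, since otherwise $\pi$ would be flat. Let $\mu$ be the prior mean. The prior density of $|\theta-\mu|$ is $\pi(\mu+t)+\pi(\mu-t)$, and each of $e^{at}\pi(\mu\pm t)$ is nondecreasing. Thus $|\theta-\mu|$ is stochastically at least an exponential variable with rate $a$, and $\Var_\pi(\theta)\ge2/a^2=1/h$. Equality holds exactly when both functions are constant, that is, when $\pi$ is Laplace.
\end{proof}

\section{Proof of Theorem~\ref{t:multi}}

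Let $\omega$ be the uniform distribution on the unit sphere $\mathbb S\subset\R^d$. When $d=1$, $\mathbb S=\{\pm1\}$ and the spherical harmonics have degrees $0$ and $1$. Call a linear operator $T$ on $C(\mathbb S)$ a \emph{smoother} if it preserves nonnegativity, satisfies $T1=1$, and multiplies the spherical harmonics of each degree by a nonnegative number. Smoothers commute, and products and averages of smoothers are smoothers.

\begin{lemma}\label{l:ratio}
If $T$ is a smoother and $f\in C(\mathbb S)$ is positive, then $\int(f/Tf)\,d\omega\le1$.
\end{lemma}

For finite sets, this is the known fact that diversity of order zero is bounded by magnitude when the similarity matrix is positive definite (Willerton, 2015; Leinster and Meckes, 2016). A direct proof is in Appendix~\ref{s:lem}.

\begin{proof}[Proof of Theorem~\ref{t:multi}]
For (A), rescale so that $k=1$, $\theta_0=0$ and $m<1$. Put $\lambda=dm$, so that $\Delta\pi\le\lambda\pi$. We may assume that $\pi$ is smooth and positive. Indeed, mollifying $\pi$ with a compactly supported kernel and adding a small constant preserves the inequality, and the posteriors converge weakly as the perturbation vanishes. Upper bounds on the probability of the open set $\{|w|>r\}$ then pass to the limit by Fatou's lemma.

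\emph{Step 1: a family of smoothers.} For $\zeta\ge0$ and $j\ge0$ let
\[
u^\zeta_j(t)=t^j\sum_{n\ge0}\frac{(\zeta t^2/4)^n}{n!\,(d/2+j)_n},
\]
where $(\cdot)_n$ is the rising factorial. If $Y$ is a spherical harmonic of degree $j$, then $u_j^\zeta(|w|)Y(w/|w|)$ solves $\Delta u=\zeta u$ on $\R^d$. For $0<s<t$, let $D^\zeta_{s,t}$ multiply harmonics of degree $j$ by the positive number
\[
\frac{u^\zeta_j(s)\,u^\zeta_0(t)}{u^\zeta_j(t)\,u^\zeta_0(s)} .
\]
For a polynomial $f$, the solution with values $u_0^\zeta(t)f$ on the sphere of radius $t$ has values $u_0^\zeta(s)D^\zeta_{s,t}f$ on the sphere of radius $s$.

A function with $\Delta u\le\zeta u$ is superharmonic wherever it is negative. So if it is nonnegative on a sphere, it is nonnegative inside. This minimum principle shows that $D^\zeta_{s,t}$ preserves nonnegativity. It fixes constants, so it extends by continuity to a smoother.

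\emph{Step 2: the prior.} Put $f_t(\eta)=\pi(t\eta)/u_0^\lambda(t)$ for $\eta\in\mathbb S$. Approximate $f_t$ from below by polynomials and apply the minimum principle to $\pi$ minus the corresponding solution. This gives
\begin{equation}\label{e:prior}
f_s\ge D^\lambda_{s,t}f_t\qquad(s<t).
\end{equation}

\emph{Step 3: the likelihood.} Define the von Mises--Fisher operator
\[
K_tf(\xi)=\frac{1}{u_0^{\rho^2}(t)}\int e^{\rho t\,\xi^\top\eta}f(\eta)\,\omega(d\eta).
\]
It preserves nonnegativity. By the Funk--Hecke formula it acts as a scalar on the harmonics of each degree, so it commutes with smoothers. The function $w\mapsto\int e^{\rho w^\top\eta}f(\eta)\,\omega(d\eta)$ solves $\Delta u=\rho^2u$. Therefore $K_s=D^{\rho^2}_{s,t}K_t$; factorizations of this kind go back to Hartman and Watson (1974). Put $g_t=K_tf_t$, which is positive and continuous. By (\ref{e:prior}),
\begin{equation}\label{e:key}
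g_s\ \ge\ K_sD^\lambda_{s,t}f_t\ =\ D^\lambda_{s,t}D^{\rho^2}_{s,t}\,g_t\qquad(s<t).
\end{equation}

\emph{Step 4: the posterior odds.} Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to
\[
t^{d-1}e^{-t^2/2}\,u_0^{\rho^2}(t)\,u_0^\lambda(t).
\]
Given $|\bar X_1|=\rho$, we have $\bar X_1=\rho\xi$ with $\xi\sim\omega$. In polar coordinates, the posterior law of $|W|$ is proportional to $g_t(\xi)\,\nu(dt)$. Fix $r>0$ and put $F=\nu(0,r]$ and $\bar g=F^{-1}\int_0^rg_s\,\nu(ds)$. For each $t>r$, averaging (\ref{e:key}) over $s\le r$ gives $\bar g\ge T_tg_t$ for a smoother $T_t$. By Lemma~\ref{l:ratio}, $\int(g_t/\bar g)\,d\omega\le1$. The posterior odds $O(\xi)$ of $\{|W|>r\}$ therefore satisfy
\[
\int O\,d\omega=\frac1F\int_r^\infty\!\!\int\frac{g_t}{\bar g}\,d\omega\,\nu(dt)\le\frac{1-F}{F}.
\]
The map $o\mapsto o/(1+o)$ is increasing and concave, so Jensen's inequality gives
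\[
\Pr\big(|W|>r\ \big|\ |\bar X_1|=\rho\big)\le1-F=\nu(r,\infty).
\]

\emph{Step 5: comparison with a normal law.} The function $u=u_0^\lambda$ is nondecreasing, so
\[
t^{d-1}u'(t)=\lambda\int_0^ts^{d-1}u(s)\,ds\le mt^du(t).
\]
Thus $u(t)e^{-mt^2/2}$ is nonincreasing. It follows that $\nu$ is stochastically no larger than the law with density proportional to $t^{d-1}e^{-(1-m)t^2/2}u_0^{\rho^2}(t)$. That is the law of $|\rho e/(1-m)+Z/\sqrt{1-m}|$, which proves (\ref{e:cond}).

Undo the scaling and average over $\rho$. The right side of (\ref{e:cond}) becomes the length of a centred normal vector with covariance $(2k-m)(k-m)^{-2}I$. Hence $k+M(k)\ge2(k-m)^2/(2k-m)$, which is (\ref{e:bound}).

For (B), note that $M(k)\ge-k\ge-m$ when $k\le m$. Together with (A) this gives $H(\pi)\le3m/2$. Translation, reflection and mixing do not increase $\kappa$, so the same bound holds throughout the class.

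Conversely, suppose that $H_2\le h$ throughout the class. For $\epsilon>0$ and $y\in\R^d$, the prior $\tilde\pi(\theta)=\{p_\epsilon(y+\theta)+p_\epsilon(y-\theta)\}/2$ belongs to the class and has zero gradient at the origin. Apply (\ref{e:mse}) to $\tilde\pi$ at $\theta_0=0$, and write $j_k$ for the expectation there. The prior $\tilde\pi$ is the convolution of another prior with $\phi_\epsilon$. So (\ref{e:g2}), for variances in $[\epsilon,\epsilon+1]$, permits dominated convergence, and $j_k\to3\Delta p_\epsilon(y)/p_\epsilon(y)$. Since $-M(k)=j_k/(2d+j_k/k)$, we obtain $\Delta p_\epsilon\le(2dh/3)p_\epsilon$ everywhere. Letting $\epsilon\to0$ gives $3m/2\le h$.
\end{proof}

\section{Proof of Theorem~\ref{t:reg}}

\begin{proof}
Let $\Theta_k$ be the image of $\Theta$ in the coordinate $w$. Let $\mu_k$ be the image of the measure $f_k\pi_J$ on $\mathcal O$, normalized to give the unit ball mass one. We claim that
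\begin{equation}\label{e:growth}
\mu_k(\Theta_k\cap\{|w|\le R\})\le C^{1+R}
\end{equation}
for all $R$ and all large $k$, and that every subsequence has a further subsequence converging vaguely to a prior $\mu$ with $H(\mu)\le h_*$.

Assume (a). In the coordinate $w$, the operator $k^{-1}\Delta_{\mathcal I}$ becomes an operator $A_k$ whose coefficients converge locally uniformly to those of $\Delta$. For large $k$ it is uniformly elliptic, with bounded coefficients, within distance $3$ of $\Theta_k$. With $\lambda_k=2dh_k/(3k)$, integration by parts gives
\begin{equation}\label{e:weak}
\int(A_k\varphi-\lambda_k\varphi)\,d\mu_k\le0
\end{equation}
for nonnegative $C^2$ functions $\varphi$ supported there. For $w_0\in\Theta_k$ take $\varphi=(9-|w-w_0|^2)_+^N$ with $N\ge3$. Then
\[
A_k\varphi-\lambda_k\varphi\ge(9-|w-w_0|^2)_+^{N-2}\{c_1N(N-1)|w-w_0|^2-c_2N\},
\]
with $c_1,c_2>0$ independent of $k$, $w_0$ and $N$. Fix $N$ so large that the expression in braces is positive for $|w-w_0|\ge1$. By (\ref{e:weak}), the ball of radius $2$ about $w_0$ has at most a fixed multiple of the mass of the ball of radius $1$. Chaining along segments from the origin in the convex set $\Theta_k$ gives (\ref{e:growth}). Any vague limit $\mu$ is nonzero, and (\ref{e:weak}) gives $\kappa(\mu)\le2dh_*/3$. By Theorem~\ref{t:multi}, $H(\mu)\le h_*$.

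Assume (b). Use the coordinate $\tau=\sqrt k\int_{\theta_k}^\theta\mathcal I^{1/2}$, in which $k^{-1}\Delta_{\mathcal I}=d^2/d\tau^2$ and the Jeffreys prior is flat. The derivative $d\tau/dw$ is bounded above and below, and tends to $1$ locally uniformly. For large $k$, the function $y=d\log f_k^{1/3}/d\tau$ satisfies $y'\le1-y^2$ up to distance $1$ beyond the parameter set. Comparison with the solution $\coth$, from the left and from the right, gives $|y|\le\coth1$ on the parameter set. This yields (\ref{e:growth}) and, along subsequences, a locally uniform positive limit density $\mu$ with $\kappa(\mu^{1/3})\le2h_*/9$. By Theorem~\ref{t:one}, $H(\mu)\le h_*$. The claim is proved.

Along such a subsequence, for any bounded continuous $\varphi$,
\[
\int_{\Theta_k}\varphi\,e^{L_k}\,d\mu_k-\int\varphi(w)\,e^{w^\top Z_k-|w|^2/2}\,\mu(dw)=o_p(1).
\]
On compact sets this follows from (i), vague convergence and the tightness of $Z_k$. The tails are controlled by (ii) and (\ref{e:growth}). Taking ratios and expectations, $W_k$ converges in law to the variable $W$ of the normal model with prior $\mu$, $k=1$ and $\theta_0=0$. The theorem now follows from (\ref{e:st}).
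\end{proof}

\section{Proofs of the Lemmas}\label{s:lem}

\begin{proof}[Proof of Lemma~\ref{l:sturm}]
A continuous function with $u''\le c^2u$ is concave on every interval where it is negative. So if it is nonnegative at two points, it is nonnegative between them.

Choose real $\alpha,\beta$ so that $u=\psi-\psi_0$ vanishes at $x_1$ and $x_2$. Then $u\ge0$ on $[x_1,x_2]$. Suppose that $u(x_3)>0$ for some $x_3>x_2$. Applying the same principle on $[x_1,x_3]$ to $u-\epsilon\sinh\{c(x-x_1)\}$, with $\epsilon>0$ small, gives $u(x_2)>0$, a contradiction. The case $x_3<x_1$ is symmetric.

Thus $\psi_0\ge\psi>0$ outside the interval, which forces $\alpha,\beta\ge0$. Then $\log\psi_0$ is $c$-Lipschitz. It agrees with $\log\psi$ at the arbitrary points $x_1$ and $x_2$, so $\log\psi$ is $c$-Lipschitz too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cosh}]
Write $\phi=\phi_1$. By (\ref{e:dens}), $|W|/\sqrt2$ has density $2\phi(z)\Lambda(z)$ on $z>0$, where
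\[
\Lambda(z)=\tfrac12\{\pi(w)Q_1(w/2)+\pi(-w)Q_1(-w/2)\},\qquad w=\sqrt2\,z .
\]

\emph{Step 1: $Q_1$ is nearly proportional to $1/\pi$.} The function $1/p_v$ and its derivatives are bounded for $0\le v\le1$. By the heat equation,
\begin{equation}\label{e:flow}
\partial_vQ_v=\phi_{v/2}*\Big\{\frac14\Big(\frac1{p_v}\Big)''-\frac{p_v''}{2p_v^2}\Big\}
=-\frac14\,\phi_{v/2}*\Big(\frac{J_v}{p_v}\Big),\qquad Q_0=\frac1\pi .
\end{equation}
Put $y=cx-\delta$. Since $4\cosh^3y=\cosh3y+3\cosh y$, the marginal $p_v(x)$ is proportional to $\cosh^3y-\varepsilon\cosh y$, where $\varepsilon=\frac34(1-e^{-4c^2v})$. With $S=\cosh^{-2}y$,
\[
\frac{p_v''}{p_v}=c^2\,\frac{9-(6+\varepsilon)S}{1-\varepsilon S},\qquad
\Big(\frac{p_v'}{p_v}\Big)^2=c^2\,\frac{(1-S)(3-\varepsilon S)^2}{(1-\varepsilon S)^2}.
\]
Hence
\[
J_v=3\frac{p_v''}{p_v}-2\Big(\frac{p_v'}{p_v}\Big)^2
=9c^2+\frac{2c^2\varepsilon S^2(3-4\varepsilon+\varepsilon S)}{(1-\varepsilon S)^2}.
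\]
The last fraction is nonnegative and increasing in $S\in(0,1]$, with maximum $6c^2\varepsilon/(1-\varepsilon)$. With $t=4c^2v$ we have $\varepsilon/(1-\varepsilon)=3(e^t-1)/(e^t+3)\le t$, since the derivative $12e^t/(e^t+3)^2$ is at most one. Therefore $2h\le J_v\le2h+24c^4v$. Integrating (\ref{e:flow}) and using $3c^4=4h^2/27$, we get
\begin{equation}\label{e:Q}
e^{-h/2-4h^2/27}\le\pi\,Q_1\le e^{-h/2}.
\end{equation}

\emph{Step 2: removing $\delta$.} Put $u=cw/2=\sqrt h\,z/3$ and $C=\cosh u$. Then $\pi(\pm w)/\pi(\pm w/2)=A_\pm^3$, where
\[
A_\pm=\frac{\cosh(2u\mp\delta)}{\cosh(u\mp\delta)}=2C-\frac{1}{C\mp\tanh\delta\,\sinh u}.
\]
Let $q=1-(C^2-\tanh^2\delta\,\sinh^2u)^{-1}$. It lies in $[0,\tanh^2u]$ and equals $\tanh^2u$ when $\delta=0$. We have $A_++A_-=2C(1+q)$ and $A_+A_-=1+(4C^2-1)q$, so
\[
\tfrac12(A_+^3+A_-^3)=\cosh3u+3Cq^2+4C^3q^3 .
\]
This increases with $q$. Combining it with (\ref{e:Q}) gives
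\begin{equation}\label{e:sand}
e^{-4h^2/27}\cosh(\sqrt h\,z)\ \le\ e^{h/2}\Lambda(z)\ \le\ \Lambda_*(z):=\Big(\frac{\cosh2u}{\cosh u}\Big)^3 .
\end{equation}
Also, since $4C^2-1\le3C^3$ for $C\ge1$,
\begin{equation}\label{e:star}
\Lambda_*(z)=\cosh3u+\frac{4C^2-1}{C^3}\sinh^4u\ \le\ \cosh(\sqrt h\,z)+3\sinh^4u .
\end{equation}

\emph{Step 3: small radii.} The variable $|Z|/\sqrt{1-h}$ has density $2\phi(z)\,e^{-h/2}\gamma\,e^{hz^2/2}$, where $\gamma^2=(1-h)e^h$. The power series of $\log(1-h)$ and $(1-h)e^h$ give
\begin{equation}\label{e:gam}
\gamma\le e^{-h^2/4},\qquad 1-\gamma\ge\frac{1-\gamma^2}{2}\ge\frac{h^2}{4}+\frac{h^3}{6}.
\end{equation}
From $\tanh x\ge x-x^3/3$ for $x\ge0$, we get
\begin{equation}\label{e:lc}
\cosh(\sqrt h\,z)\ge e^{hz^2/2-h^2/12}\qquad(0\le z\le1).
\end{equation}
Since $4/27+1/12<1/4$, inequalities (\ref{e:sand}), (\ref{e:gam}) and (\ref{e:lc}) show that $e^{h/2}\Lambda(z)\ge\gamma e^{hz^2/2}$ on $[0,1]$. Thus
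\begin{equation}\label{e:goal}
\Pr(|W|/\sqrt2>s)\le\Pr(|Z|/\sqrt{1-h}>s)
\end{equation}
holds for $s\le1$.

\emph{Step 4: large radii.} By (\ref{e:sand}), inequality (\ref{e:goal}) holds whenever
\[
\Gamma(s):=\int_s^\infty\{\Lambda_*(z)-\gamma e^{hz^2/2}\}\,2\phi(z)\,dz\le0 .
\]
The derivative of $\log\{\Lambda_*(z)e^{-hz^2/2}\}$ with respect to $u$ is
\[
3\{(u-\tanh u)-2(2u-\tanh2u)\}\le0 .
\]
So the integrand changes sign at most once, from positive to negative. To obtain $\Gamma(s)\le0$ for all $s\ge1$, it therefore suffices to prove $\Gamma(1)\le0$.

Both $\cosh(\sqrt h\,z)$ and $\gamma e^{hz^2/2}$ integrate to $e^{h/2}$ against $2\phi$ on $(0,\infty)$. By (\ref{e:star}),
\[
\Gamma(1)\le-\int_0^1\{\cosh(\sqrt h\,z)-\gamma e^{hz^2/2}\}\,2\phi(z)\,dz+3\E\sinh^4(\sqrt h\,Z/3).
\]
By (\ref{e:gam}) and (\ref{e:lc}), the expression in braces is at least $1-h^2/12-\gamma\ge(h^2+h^3)/6$. Since $\Pr(|Z|\le1)>2/3$, the integral is at least $(h^2+h^3)/9$. The last term equals
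\[
\tfrac38\big(e^{8h/9}-4e^{2h/9}+3\big).
\]
This is a power series in $h$ with nonnegative coefficients and leading term $h^2/9$. Its value at $h=1$ is less than $\frac38(2.44-4.99+3)<2/9$. It is therefore at most $(h^2+h^3)/9$ on $[0,1]$. Hence $\Gamma(1)\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ratio}]
The operator $T$ is given by a Markov kernel, and it is symmetric and nonnegative definite in $L^2(\omega)$. Let $(\xi,\eta)$ be the exchangeable pair with $\xi\sim\omega$ and $\eta$ drawn from the kernel at $\xi$. Put $g=Tf$, $a=f/g$ and $A=\int a\,d\omega$. By the arithmetic--geometric mean inequality and exchangeability,
\[
\langle a,Ta\rangle=\E\frac{f(\xi)f(\eta)}{g(\xi)g(\eta)}\le\E\frac{f(\xi)f(\eta)}{g(\xi)^2}=A .
\]
On the other hand, $\langle a,Ta\rangle=A^2+\langle a-A,T(a-A)\rangle\ge A^2$. Hence $A\le1$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
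\item Brown, L. D. and Hwang, J. T. (1989) Universal domination and stochastic domination: U-admissibility and U-inadmissibility of the least squares estimator. \emph{Ann. Statist.}, \textbf{17}, 252--267.
\item Clarke, B. (1996) Implications of reference priors for prior information and for sample size. \emph{J. Am. Statist. Ass.}, \textbf{91}, 173--184.
\item Das, S., Cao, F. and Chen, Y. (2026) Measuring prior impact through effective sample size. arXiv:2612.21125.
\item Dawid, A. P. (1973) Posterior expectations for large observations. \emph{Biometrika}, \textbf{60}, 664--667.
\item Efron, B. and Morris, C. (1971) Limiting the risk of Bayes and empirical Bayes estimators, part I: the Bayes case. \emph{J. Am. Statist. Ass.}, \textbf{66}, 807--815.
\item Gao, W. Y. and You, Z. (2026) Variance or standard deviation? Shell geometry and global-scale priors in high-dimensional shrinkage. arXiv:2606.23509.
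\item Gelman, A. (2006) Prior distributions for variance parameters in hierarchical models. \emph{Bayesian Anal.}, \textbf{1}, 515--534.
\item George, E. I., Liang, F. and Xu, X. (2006) Improved minimax predictive densities under Kullback--Leibler loss. \emph{Ann. Statist.}, \textbf{34}, 78--91.
\item Hartman, P. and Watson, G. S. (1974) ``Normal'' distribution functions on spheres and the modified Bessel functions. \emph{Ann. Probab.}, \textbf{2}, 593--607.
\item Hodges, J. L. and Lehmann, E. L. (1970) Deficiency. \emph{Ann. Math. Statist.}, \textbf{41}, 783--801.
\item Jones, D. E., Trangucci, R. N. and Chen, Y. (2022) Quantifying observed prior impact. \emph{Bayesian Anal.}, \textbf{17}, 737--764.
\item Komaki, F. (2006) Shrinkage priors for Bayesian prediction. \emph{Ann. Statist.}, \textbf{34}, 808--819.
\item Leinster, T. and Meckes, M. W. (2016) Maximizing diversity in biology and beyond. \emph{Entropy}, \textbf{18}, 88.
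\item Morita, S., Thall, P. F. and M\"uller, P. (2008) Determining the effective sample size of a parametric prior. \emph{Biometrics}, \textbf{64}, 595--602.
\item Neuenschwander, B., Weber, S., Schmidli, H. and O'Hagan, A. (2020) Predictively consistent prior effective sample sizes. \emph{Biometrics}, \textbf{76}, 578--587.
\item O'Hagan, A. and Pericchi, L. (2012) Bayesian heavy-tailed models and conflict resolution: a review. \emph{Braz. J. Probab. Statist.}, \textbf{26}, 372--401.
\item Pericchi, L. R. and Smith, A. F. M. (1992) Exact and approximate posterior moments for a normal location parameter. \emph{J. R. Statist. Soc. B}, \textbf{54}, 793--804.
\item Reimherr, M., Meng, X.-L. and Nicolae, D. L. (2021) Prior sample size extensions for assessing prior impact and prior--likelihood discordance. \emph{J. R. Statist. Soc. B}, \textbf{83}, 413--437. arXiv:1406.5958.
\item Schmidli, H., Gsteiger, S., Roychoudhury, S., O'Hagan, A., Spiegelhalter, D. and Neuenschwander, B. (2014) Robust meta-analytic-predictive priors in clinical trials with historical control information. \emph{Biometrics}, \textbf{70}, 1023--1032.
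\item Stein, C. M. (1981) Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, \textbf{9}, 1135--1151.
\item Wiesenfarth, M. and Calderazzo, S. (2020) Quantification of prior impact in terms of effective current sample size. \emph{Biometrics}, \textbf{76}, 326--336.
\item Willerton, S. (2015) Spread: a measure of the size of metric spaces. \emph{Int. J. Comput. Geom. Appl.}, \textbf{25}, 207--225. arXiv:1209.2300.
\end{list}}

\end{document}
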